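\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Pro}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Ass}[Thm]{Assumption}
\theoremstyle{remark}
\newtheorem{Rem}[Thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\stm}{\mathcal{S}^\Lambda}
\newcommand{\pr}[1]{{}^\Lambda\!{#1}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hp}{\widehat\psi}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{On the Variation of Meyer Projections:\\ A Sharp Integral Test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bank and Besslich showed that Meyer projections inherit one-sided limits. We
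determine how far this can be strengthened on the scale of generalized
variations. Let $\varphi$ be a gauge whose growth lies between two powers
larger than one, and let $\psi(x)/x^2$ be non-decreasing. A single integral
test decides whether every process on $[0,1]$ with integrable
$\varphi$-variation norm has Meyer projections of finite $\psi$-variation.
When the test fails, we construct a counterexample with a deterministic modulus
of continuity in the Brownian filtration. In particular, finite $p$-variation
is not preserved for any $p>1$. For $p=2$ the test reads
$\int_0\psi(x)x^{-3}\log(1/x)\log\log(1/x)\,dx<\infty$, and this condition is
also exact for projections of a non-adapted Brownian motion. The same test
gives the optimal variation of bounded Meyer-measurable processes which are
upper-semicontinuous in expectation with a prescribed modulus.
\end{abstract}

\begin{description}
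\item[Mathematics Subject Classification (2020):] 60G07, 60G17, 60G40
\item[Keywords:] Meyer-$\sigma$-fields, optional projection, $\psi$-variation,
semicontinuity in expectation
\end{description}

\tableofcontents

\section{Introduction}

In optimal stopping, a reward $Z$ which the decision maker cannot observe is
replaced by its projection onto the available information. In the general
theory of El Karoui \cite{EK81}, this information is a Meyer-$\sigma$-field
$\Lambda$ in the sense of Lenglart \cite{EL80}. One therefore wants to know
which path properties of $Z$ survive in its projection $\pr Z$.

The qualitative side of this question is well understood. For the optional
$\sigma$-field, see \cite{Bis78,BS77,DL82} and \cite[Chapter VI]{DM82}. Bank
and Besslich \cite{BB} treat general Meyer-$\sigma$-fields. Their
Proposition~3.7 is a Fatou lemma which shows that, under uniform integrability,
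one-sided limits at stopping times pass from $Z$ to $\pr Z$. Their Lemma~3.4
translates semicontinuity in expectation into properties of the paths. The aim
of this paper is to find the best quantitative forms of these two statements,
with regularity measured by $\psi$-variation.

One case is classical. If $Z$ has integrable variation, its optional projection
is a quasimartingale. It has finite $r$-variation for $r>2$ by L\'epingle
\cite{Lep76}. By the theorems of Monroe \cite{Mon78} and Taylor \cite{Tay72},
it even has finite variation for the gauge $x^2/\log\log(1/x)$, which cannot be
improved. The jump inequalities of Pisier and Xu \cite{PX88}, Bourgain
\cite{Bou89} and Mirek, Stein and Zorin-Kranich \cite{MSZ20} give another
endpoint form of L\'epingle's theorem, and Friz and Zorin-Kranich \cite{FZ23}
estimate the variation of martingale transforms. If $Z$ only has finite
$p$-variation, its projection need not be a semimartingale. The interpolation
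methods of \cite{PX88,MSZ20} point to the critical exponent $\max(p,2)$, but we
know of no earlier result on what happens at this exponent.

We give a necessary and sufficient condition, for gauges $\psi$ with
$\psi(x)/x^2$ non-decreasing. All projections of all processes on $[0,1]$ with
integrable $p$-variation norm have finite $\psi$-variation if and only if
\begin{equation}\label{eq:three}
\begin{aligned}
&\limsup_{x\downarrow0}\frac{\psi(x)}{x^2}\log\log\frac1x<\infty
 &&\text{for }1<p<2,\\
&\int_0^{1/e}\frac{\psi(x)}{x^3}\,\log\frac1x\,\log\log\frac1x\,dx<\infty
 &&\text{for }p=2,\\
&\int_0^1\frac{\psi(x)}{x^{p+1}}\,dx<\infty
 &&\text{for }p>2.
\end{aligned}
\end{equation}
For $p<2$ the projection is thus as regular as a martingale. For $p>2$ a little
more than one logarithm can be lost, and for $p=2$ a little more than two. The
three conditions are instances of one test for pairs of gauges
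$(\varphi,\psi)$. Stronger hypotheses of the usual kind do not help: the
counterexamples are bounded and $1/p$-H\"older with a deterministic constant,
the filtration is Brownian, and the projections are continuous. For $p=2$ there
is a second counterexample in which $Z$ is itself a standard Brownian motion.

For the positive result we use an optimal multiple stopping problem to
approximate the projection, at each scale, by a quasimartingale. The martingale
parts belonging to different scales need not be orthogonal, so we control
groups of them by a common clock. In the counterexamples these martingale parts
all move in the same direction, which causes the second logarithm at $p=2$.
Moreover, the information about $Z$ is released only during short pauses of
$Z$, which causes the factor $\log\log$.

Section~\ref{sec:survey} collects the results that we quote.
Section~\ref{sec:test} states the main theorems and evaluates the test. Its
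sufficiency is proved in Section~\ref{sec:upper}, and the counterexamples are
constructed in Section~\ref{sec:lower}.

\section{Survey of results on Meyer-$\sigma$-fields and square variation}
\label{sec:survey}

\subsection{Stopping times, sections and projections}

Throughout, $(\Omega,\mathbb F,\PP)$ is a complete probability space with a
filtration $\F=(\F_t)_{t\ge0}$ satisfying the usual conditions. We let
$\Lambda$ be a $\sigma$-field on $\Omega\times[0,\infty)$ which is generated by
c\`adl\`ag processes and lies between the predictable and the optional
$\sigma$-field of $\F$. These are exactly the $\PP$-complete
Meyer-$\sigma$-fields \cite[Theorem~5, p.~509]{EL80}.

A random time $S$ is a \emph{$\Lambda$-stopping time} if
$\{(\omega,t):S(\omega)\le t\}\in\Lambda$. We denote the set of these times by
$\stm$, and the subset of those bounded by $1$ by $\stm_1$. The set $\stm$
contains the constants and is stable under $\wedge$ and $\vee$. The
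$\sigma$-field $\F^\Lambda_S$ is generated by the variables $X_S$ with $X$
$\Lambda$-measurable. As usual, $S_H$ equals $S$ on $H$ and $\infty$ elsewhere.

\begin{Thm}[\cite{EL80}; see {\cite[Section 2.1]{BB}}]\label{thm:lenglart}
\leavevmode
\begin{enumerate}
\item[(i)] For $S\in\stm$ we have
$\F^\Lambda_S=\{H\in\F^\Lambda_\infty:S_H\in\stm\}$.
\item[(ii)] Let $D\in\Lambda$ have projection $\pi(D)$ onto $\Omega$, and let
$\varepsilon>0$. Then some $S\in\stm$ has its graph in $D$ and satisfies
$\PP(S<\infty)>\PP(\pi(D))-\varepsilon$.
\item[(iii)] For every bounded or non-negative measurable process $Z$ there is
a $\Lambda$-measurable process $\pr Z$, unique up to indistinguishability, with
$\pr Z_S=\E[Z_S\mid\F^\Lambda_S]$ for all finite $S\in\stm$.
\end{enumerate}
\end{Thm}

For $S\le T$ in $\stm$ we have
$\{S<T\}\in\F^\Lambda_S\subset\F^\Lambda_T$. If $R\ge0$ is an integrable random
variable, viewed as a process constant in time, then (ii) and (iii) give
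\begin{equation}\label{eq:max}
\lambda\,\PP\Big(\sup_{t\le1}\pr R_t>\lambda\Big)\le\E[R],\qquad\lambda>0.
\end{equation}
In particular, $\pr Z$ is well defined and finite whenever $|Z|\le R$. From now
on, the processes called $X$ and $Z$ are real-valued and indexed by $[0,1]$.

\subsection{Square variation of random walks}

The counterexamples use the following theorem of Lewko and Lewko. The order of
magnitude is due to Qian \cite{Qia98}.

\begin{Thm}[{\cite[Theorem 1]{LL15}}, Gaussian case]\label{thm:LL}
Let $B$ be a standard Brownian motion. Almost surely, as $n\to\infty$,
\[
\max\sum_i(B_{k_i}-B_{k_{i-1}})^2\sim2n\log\log n,
\]
where the maximum is over all sequences of integers $0=k_0<k_1<\dots<k_l=n$.
\end{Thm}

\section{An integral test for the variation of Meyer projections}
\label{sec:test}

\subsection{Main results}

The $\psi$-variation of a function $f:[0,1]\to\mathbb R$ is
\[
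V_\psi(f):=\sup_{0\le t_0<\dots<t_n\le1}\ \sum_{i=1}^n
\psi\big(|f(t_i)-f(t_{i-1})|\big).
\]
We use the same notation for finite sequences. The next assumption is in force
for the rest of the paper.

\begin{Ass}\label{ass}
The functions $\varphi,\psi:[0,\infty)\to[0,\infty)$ are continuous and vanish
at $0$. Moreover:
\begin{enumerate}
\item[(i)] $\varphi(1)=1$, and there are $1<q\le q'<\infty$ such that
$\varphi(x)/x^q$ is non-decreasing and $\varphi(x)/x^{q'}$ is non-increasing.
\item[(ii)] $w(x):=\psi(x)/x^2$ is non-decreasing on $(0,\infty)$.
\end{enumerate}
\end{Ass}

\begin{Def}
With $\ell(u):=\log\log(e^eu)$ for $u\ge1$, we set
\[
\hp(x):=\sup_{0<y\le x}w(y)\,\ell(x/y),\qquad
\I(\varphi,\psi):=\int_0^1\!\!\int_0^1
\frac{\hp(x\wedge y)}{\sqrt{\varphi(x)\varphi(y)}}\,dx\,dy.
\]
\end{Def}

The function $\hp$ is non-decreasing and dominates $w$. Since
$\hp(2x)\le2w(2x)+2\hp(x)$, it is either finite everywhere or infinite
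everywhere on $(0,\infty)$.

\begin{Thm}\label{thm:upper}
Assume $\I(\varphi,\psi)<\infty$. Then the following holds for every $\Lambda$.
\begin{enumerate}
\item[(i)] Let $Z$ be a measurable process such that $\sup_t|Z_t|\le R$ and
$V_\varphi(Z/R)\le1$ for some integrable random variable $R\ge1$. Then
$V_\psi(\pr Z)<\infty$ almost surely.
\item[(ii)] Let $X$ be a bounded $\Lambda$-measurable process such that, for
all $\delta\in(0,1]$ and $S,T\in\stm_1$,
\begin{equation}\label{eq:usc}
S\le T\le S+\varphi(\delta)\quad\Longrightarrow\quad
\E[X_T\mid\F^\Lambda_S]\le X_S+\delta.
\end{equation}
Then $\E[V_\psi(X)]<\infty$.
\end{enumerate}
\end{Thm}

The hypothesis of (i) is what we mean by an integrable $\varphi$-variation
norm. For $\varphi(x)=x^p$ it says that $|Z_0|+V_\varphi(Z)^{1/p}$ is
integrable. Condition \eqref{eq:usc} is upper-semicontinuity in expectation
with modulus $\varphi^{-1}$. Our main result is that neither conclusion can be
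improved.

\begin{Thm}\label{thm:lower}
Assume $\I(\varphi,\psi)=\infty$, and that there is an $\F$-Brownian motion
$(B_t)_{t\ge0}$. Then there is a process $Z$ with $Z_0=0$ and
\begin{equation}\label{eq:holder}
\varphi(|Z_t-Z_s|)\le|t-s|\qquad\text{for all }s,t\in[0,1]
\end{equation}
such that $\pr Z$ is continuous, does not depend on $\Lambda$, and satisfies
$V_\psi(\pr Z)=\infty$ almost surely.
\end{Thm}

This $Z$ satisfies the hypothesis of Theorem~\ref{thm:upper}(i) with $R=1$, and
$X=\pr Z$ satisfies the hypothesis of (ii). So each of the two assertions, taken
over all probability spaces, is equivalent to $\I(\varphi,\psi)<\infty$. For
powers the test can be made explicit.

\begin{Pro}\label{pro:powers}
For $\varphi(x)=x^p$ with $p>1$, the condition $\I(\varphi,\psi)<\infty$ is
equivalent to \eqref{eq:three}.
\end{Pro}

Brownian paths have infinite $2$-variation. Nevertheless, their projections
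obey the test for $p=2$, and no better one.

\begin{Thm}\label{thm:BM}
Let $\varphi(x)=x^2$.
\begin{enumerate}
\item[(i)] Assume $\I(\varphi,\psi)<\infty$. If $Z$ is a standard Brownian
motion, not necessarily adapted to $\F$, then $V_\psi(\pr Z)<\infty$ almost
surely.
\item[(ii)] Assume $\I(\varphi,\psi)=\infty$, and that there is an
$\F$-Brownian motion $(B_t)_{t\ge0}$. Then there is a standard Brownian motion
$Z$ such that $\pr Z$ is continuous, does not depend on $\Lambda$, and
satisfies $V_\psi(\pr Z)=\infty$ almost surely.
\end{enumerate}
\end{Thm}

\begin{Rem}
\begin{enumerate}
\item[(i)] For $p>2$, a gauge equal to $x^p(\log\frac1x)^{-b}$ near $0$ passes
the test exactly when $b>1$. For $p=2$, a gauge equal to
$x^2(\log\frac1x)^{-2}(\log\log\frac1x)^{-b}$ near $0$ passes it exactly when
$b>2$. For $p<2$ the gauge $x^2$ fails it. Hence projections do not preserve
finite $p$-variation for any $p>1$.
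\item[(ii)] Taylor's gauge $\psi(x)=x^2/\ell(1\vee x^{-1})$ has $\hp=1$ on
$(0,1]$. It therefore passes the test exactly when
$\int_0^1\varphi(x)^{-1/2}dx<\infty$.
\item[(iii)] The first moment of $R$ in Theorem~\ref{thm:upper}(i) cannot be
replaced by a moment of order $r<1$. Write an arbitrary continuous function as
$f=\sum_nf_n$ with Lipschitz functions $f_n$ and $\sum_n\|f_n\|_\infty<\infty$.
On a sufficiently rich space, take disjoint events $A_n$ of positive
probability, independent of $\F_1$, with
$\sum_n\mathrm{Lip}(f_n)^r\,\PP(A_n)^{1-r}<\infty$. Then
$Z=\sum_nf_n\one_{A_n}/\PP(A_n)$ has an integrable supremum and a Lipschitz
constant in $L^r$, while $\pr Z=f$.
\end{enumerate}
\end{Rem}

\subsection{The test as a series}

For $j\ge0$ put
\[
\delta_j:=2^{-j},\qquad r_j:=\frac{\delta_j}{\sqrt{\varphi(\delta_j)}},\qquad
s_j:=r_0+\dots+r_j,\qquad d_j:=s_j^2-s_{j-1}^2,
\]
where $s_{-1}:=0$. We group the scales by the indices
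\[
J_0:=0,\qquad J_{m+1}:=\inf\{j:s_j\ge2s_{J_m}\}.
\]
The recursion ends if it reaches $\infty$, and sums over $m$ extend over those
$m$ with $J_m<\infty$. For $a>0$ let
\[
\Sigma(a):=\sum_ms_{J_m}^2\,\hp(a\delta_{J_m}).
\]
The symbol $\asymp$ denotes equality up to positive factors which are bounded
above and below in terms of $\varphi$.

\begin{Lem}\label{lem:series}
For every $a>0$, the quantities $\I(\varphi,\psi)$, $\sum_jd_j\hp(a\delta_j)$
and $\Sigma(a)$ are either all finite or all infinite.
\end{Lem}

\begin{proof}
We may assume that $\hp$ is finite. Assumption~\ref{ass}(i) gives
$r_{j+1}\asymp r_j$, and so $d_{j+1}\asymp d_j\asymp r_js_j$. Shifting the
index shows that the convergence of $\sum_jd_j\hp(a\delta_j)$ does not depend
on $a$.

The measure $\nu(dx)=\varphi(x)^{-1/2}dx$ on $(0,1]$ satisfies
$\nu((\delta_{j+1},\delta_j])\asymp r_j$. Thus $\nu\otimes\nu$ gives the set
$\{\delta_{j+1}<x\wedge y\le\delta_j\}$ a mass $\asymp r_js_j$. On this set,
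$\hp(x\wedge y)$ lies between $\hp(\delta_j/2)$ and $\hp(\delta_j)$. This
proves the equivalence for the first two quantities.

Finally, grouping the indices first as $J_{m-1}<j\le J_m$ and then as
$J_m\le j<J_{m+1}$ yields
$\frac34\Sigma(a)\le\sum_jd_j\hp(a\delta_j)\le4\Sigma(a)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:powers}]
\emph{Case $p<2$:} Here $\varphi^{-1/2}$ is integrable on $(0,1)$. So the test
holds if and only if $\hp(1)<\infty$, which is the first line of
\eqref{eq:three}.

\emph{Case $p>2$:} We have $d_j\asymp2^{j(p-2)}$ and
\[
w(\delta_j)\le\hp(\delta_j)\le\sum_{k\ge0}w(\delta_{j+k})\,\ell(2^{k+1}).
\]
Since $\sum_k2^{-k(p-2)}\ell(2^{k+1})<\infty$, the test is equivalent to
$\sum_j2^{j(p-2)}w(\delta_j)<\infty$. By monotonicity of $w$, this is the third
line of \eqref{eq:three}.

\emph{Case $p=2$:} Now $s_j=j+1$ and $J_m=2^m-1$. With $y_m:=\delta_{J_m}$ we
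have $\ell(y_m/y_{m+1})\asymp\ell(1/y_{m+1})\asymp m+1$. Hence, for an absolute
constant $C$,
\[
C^{-1}(m+1)\,w(y_{m+1})\le\hp(y_m)\le C\sum_{l\ge m}(l+1)\,w(y_l).
\]
So $\Sigma(1)=\sum_m4^m\hp(y_m)$ is finite if and only if
$\sum_mm4^mw(y_m)$ is. For $m\ge2$, the integral of
$x^{-1}\log\frac1x\log\log\frac1x$ over $[y_{m+1},y_m]$ is $\asymp m4^m$. This
gives the second line of \eqref{eq:three}.
\end{proof}

\section{Path properties from bounds in expectation}\label{sec:upper}

All positive results follow from one estimate. For a bounded
$\Lambda$-measurable process $X$ and $\delta>0$, consider the multiple stopping
problem
\[
U_\delta(X):=\sup\ \E\Big[\sum_{i=1}^n(X_{T_i}-X_{S_i}-\delta)\,
\one_{\{S_i<T_i\}}\Big],
\]
where the supremum is over all $n$ and all
$S_1\le T_1\le S_2\le\dots\le T_n$ in $\stm_1$. This is the best expected gain
from repeatedly buying and selling $X$ at a cost of $\delta$ per round trip. It
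is a counterpart in expectation of the upward truncated variation of a path;
compare \cite{Loc11}.

\begin{Pro}\label{pro:key}
There is an absolute constant $C$ with the following property. Let $X$ be
$\Lambda$-measurable with $|X|\le1$, and suppose that, for some $K\ge1$,
\begin{equation}\label{eq:U}
U_\delta(X)\le K\,\frac{\delta}{\varphi(\delta)}
\qquad\text{for all }\delta\in(0,1].
\end{equation}
Then $\E[V_\psi(aX)]\le CKa^2\,\Sigma(4a)$ for every $a>0$.
\end{Pro}

\subsection{Reduction to discrete time}

The first lemma is a global form of \cite[Proposition 3.2]{BB}. For optional
and predictable processes, this kind of separability is due to Doob
\cite{Doo75}.

\begin{Lem}\label{lem:dense}
For every $\Lambda$-measurable process $X$ there are $S_0,S_1,\dots\in\stm_1$
such that, almost surely, the points $(S_k,X_{S_k})$ are dense in
$\{(t,X_t):t\in[0,1]\}$.
\end{Lem}

\begin{proof}
For open intervals $I,I'$ with rational endpoints and $n\ge1$, apply
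Theorem~\ref{thm:lenglart}(ii) with $\varepsilon=1/n$ to
$D=\{(\omega,t):t\in I\cap[0,1],\ X_t(\omega)\in I'\}$. For almost every
$\omega\in\pi(D)$, one of the times obtained for this $D$ is finite. Truncate
all these countably many times at $1$ and enumerate them.
\end{proof}

Let $S_{(0)}\le\dots\le S_{(n)}$ be the increasing rearrangement of
$S_0,\dots,S_n$. These times arise by taking maxima and minima, so they belong
to $\stm_1$. The sequence $x_k:=X_{S_{(k)}}$, $0\le k\le n$, is adapted to the
filtration $\G_k:=\F^\Lambda_{S_{(k)}}$. By Lemma~\ref{lem:dense} and the
continuity of $\psi$,
\begin{equation}\label{eq:monotone}
V_\psi(x_0,\dots,x_n)\uparrow V_\psi(X)\quad\text{almost surely as }n\to\infty.
\end{equation}
In particular, $V_\psi(X)$ is measurable.

If $\sigma$ is a $\G$-stopping time with values in $\{0,\dots,n\}$, then
$S_{(\sigma)}=\min_k(S_{(k)})_{\{\sigma=k\}}$ belongs to $\stm_1$ by
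Theorem~\ref{thm:lenglart}(i). For bounded $X$ and any finite sequence
$\sigma_1\le\tau_1\le\sigma_2\le\dots$ of such times, we therefore have
\begin{equation}\label{eq:Udisc}
\E\Big[\sum_i(x_{\tau_i}-x_{\sigma_i}-\delta)\one_{\{\sigma_i<\tau_i\}}\Big]
\le U_\delta(X).
\end{equation}
Here we used that a term with $\sigma_i<\tau_i$ and
$S_{(\sigma_i)}=S_{(\tau_i)}$ is negative.

\subsection{Two estimates in discrete time}

We write $\E_k$ for conditional expectation given $\G_k$, and
$\Delta M_k:=M_k-M_{k-1}$. The next lemma uses the backward recursion of a
Dynkin game. The resulting process plays the role of a consistent price system
under transaction costs, as in \cite{JK95}.

\begin{Lem}\label{lem:drift}
Let $|X|\le1$ and $\delta\in(0,1]$. There is an adapted sequence $y$ with
$x\le y\le x+\delta$ whose Doob decomposition $y=y_0+M+A$ satisfies
\[
\E\Big[\sum_{k=1}^n|\Delta A_k|\Big]\le2U_\delta(X)+3.
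\]
\end{Lem}

\begin{proof}
Set $y_n:=x_n$ and $y_k:=(\E_k[y_{k+1}]\vee x_k)\wedge(x_k+\delta)$. The drift
$\Delta A_{k+1}=\E_k[y_{k+1}]-y_k$ can be positive only if $y_k=x_k+\delta$,
and negative only if $y_k=x_k$. Let $\tau_0:=0$ and, for $1\le i\le n$,
\[
\sigma_i:=n\wedge\inf\{k:\tau_{i-1}\le k<n,\ \Delta A_{k+1}>0\},\qquad
\tau_i:=\min\{k\ge\sigma_i:y_k=x_k\}.
\]
The intervals $[\sigma_i,\tau_i)$ contain every $k$ with $\Delta A_{k+1}>0$ and
no $k$ with $\Delta A_{k+1}<0$. By optional sampling and \eqref{eq:Udisc},
\[
\E\sum_k(\Delta A_k)^+=\E\sum_i(y_{\tau_i}-y_{\sigma_i})
=\E\sum_i(x_{\tau_i}-x_{\sigma_i}-\delta)\one_{\{\sigma_i<\tau_i\}}
\le U_\delta(X).
\]
The claim follows since $\E[A_n]=\E[y_n-y_0]\ge-3$.
\end{proof}

For a square integrable martingale $(M_k)_{0\le k\le n}$ with $M_0=0$, put
\[
Q_k(M):=\sum_{i=1}^k\Big((\Delta M_i)^2+\E_{i-1}[(\Delta M_i)^2]\Big).
\]
We call an interval $(u,v]$ with integer endpoints
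\emph{$(\varepsilon,\lambda)$-fast} for $M$ if
\[
|M_v-M_u|\ge\varepsilon\quad\text{and}\quad
Q_v(M)-Q_u(M)\le\varepsilon^2/\lambda.
\]
The idea of treating such intervals separately goes back to Taylor
\cite{Tay72}.

\begin{Lem}\label{lem:fast}
For $\varepsilon>0$ and $\lambda\ge16$, the maximal number of disjoint
$(\varepsilon,\lambda)$-fast intervals has expectation at most
$32\,e^{-\lambda/32}\,\E[M_n^2]/\varepsilon^2$.
\end{Lem}

\begin{proof}
Write $Q=Q(M)$ and $\eta:=\varepsilon/4$. Let $\sigma_0:=0$ and
$\sigma_{k+1}:=\inf\{i>\sigma_k:|M_i-M_{\sigma_k}|\ge\eta\}$. By orthogonality
of martingale increments,
\begin{equation}\label{eq:count}
\eta^2\sum_{k\ge1}\PP(\sigma_k<\infty)\le\E[M_n^2].
\end{equation}
Let $(u,v]$ be fast, and choose $k\ge1$ with $\sigma_{k-1}\le u<\sigma_k$. For
$u\le i<\sigma_k$ we have $|M_i-M_u|<2\eta$, and so $\sigma_k\le v$. All steps
of $M$ in $(u,v]$ have size at most $\eta$, whence
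$|M_{\sigma_k}-M_u|<3\eta$. Then $|M_i-M_u|<4\eta$ for
$\sigma_k\le i<\sigma_{k+1}$, and so $\sigma_{k+1}\le v$. The number to be
estimated is therefore at most $\sum_{k\ge1}\one_{E_k}$, where
\[
E_k:=\{\sigma_{k+1}<\infty,\ Q_{\sigma_{k+1}}-Q_{\sigma_k}
\le\varepsilon^2/\lambda\}.
\]
We have $e^{z-z^2/2}\le1+z+z^2/2$ for all real $z$, because the derivative of
$\log(1+z+z^2/2)-z+z^2/2$ has the sign of $z$. As in Bercu and Touati
\cite{BT08}, it follows that $\exp(\theta M-\theta^2Q/2)$ is a supermartingale
for every real $\theta$. Optional sampling with
$\theta=\pm\eta\lambda/\varepsilon^2$ gives
$\PP(E_k)\le2e^{-\lambda/32}\PP(\sigma_k<\infty)$. Now use \eqref{eq:count}.
\end{proof}

\subsection{Combining the scales}

As in \cite{PX88,Bou89}, we sort the increments by their size.

\begin{proof}[Proof of Proposition~\ref{pro:key}]
The letter $C$ denotes absolute constants. It suffices to prove
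\begin{equation}\label{eq:goal}
\E[V_\psi(x/4)]\le CK\,\Sigma(1)
\end{equation}
for the sequence $x=(x_0,\dots,x_n)$. Indeed, replacing $\psi$ by
$\psi(4a\,\cdot)$ turns $\hp$ into $16a^2\hp(4a\,\cdot)$, and the proposition
then follows from \eqref{eq:monotone}.

\emph{Step 1: Martingales at each scale.} Let $y^j=y^j_0+M^j+A^j$ be given by
Lemma~\ref{lem:drift} for $\delta=\delta_j$. The sequence
$\delta_j/\varphi(\delta_j)$ is non-decreasing and starts at $1$. So
\eqref{eq:U} gives
\begin{equation}\label{eq:A}
\E\sum_k|\Delta A^j_k|\le5K\,\delta_j/\varphi(\delta_j).
\end{equation}
Put $D^j:=y^j-y^{j-1}$ and $L^j:=M^j-M^{j-1}$, where processes with index $-1$
are zero. Then $|D^j|\le2\delta_j$. The drift
$b_k:=\E_k[D^j_{k+1}]-D^j_k$ satisfies
$\E\sum_k|b_k|\le10K\delta_j/\varphi(\delta_j)$, and
\[
\E[(\Delta L^j_{k+1})^2]=\E[(D^j_{k+1})^2]-\E[(D^j_k+b_k)^2]
\le\E[(D^j_{k+1})^2]-\E[(D^j_k)^2]+4\delta_j\E|b_k|.
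\]
Summing over $k$, and then using Minkowski's inequality, we obtain
\begin{equation}\label{eq:energy}
\E[(L^j_n)^2]\le4\delta_j^2+40Kr_j^2\le44Kr_j^2,\qquad
\E[(M^j_n)^2]\le44Ks_j^2.
\end{equation}

\emph{Step 2: A common clock for each group of scales.} Define
\[
\Gamma^m:=2s_{J_m}\sum_{0\le i<J_{m+1}}\frac{Q(L^i)}{r_i}.
\]
We have $\sum_{i<J_{m+1}}r_i\le2s_{J_m}$, also when $J_{m+1}=\infty$. Hence
\eqref{eq:energy} yields
\begin{equation}\label{eq:clock}
\E[\Gamma^m_n]\le CKs_{J_m}^2.
\end{equation}
By the Cauchy--Schwarz inequality,
$(\Delta M^j_k)^2\le s_j\sum_{i\le j}(\Delta L^i_k)^2/r_i$. For $j<J_{m+1}$,
the increments of $Q(M^j)$ are therefore dominated by those of $\Gamma^m$.

For $J_m\le j<J_{m+1}$ set $\lambda_j:=64\log(j-J_m+2)\ge16$. Since
$\log(k+2)\le2\ell(2^k)$ for $k\ge0$, these $j$ satisfy
\begin{equation}\label{eq:lambda}
w(\delta_j)\le\hp(\delta_{J_m}),\qquad
\lambda_jw(\delta_j)\le128\,\hp(\delta_{J_m}).
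\end{equation}

\emph{Step 3: Three types of intervals.} Consider any family of disjoint
intervals $(u,v]$ with $x_u\ne x_v$. Assign to $(u,v]$ the level $j\ge1$ for
which $2\delta_j<|x_v-x_u|\le4\delta_j$. Its contribution to $V_\psi(x/4)$ is
at most $\psi(\delta_j)=w(\delta_j)\delta_j^2$. Moreover
$|y^j_v-y^j_u|>\delta_j$, so one of the following holds:
\begin{enumerate}
\item[(a)] $|A^j_v-A^j_u|\ge\delta_j/2$;
\item[(b)] $(u,v]$ is $(\delta_j/2,\lambda_j)$-fast for $M^j$;
\item[(c)] $Q_v(M^j)-Q_u(M^j)>\delta_j^2/(4\lambda_j)$.
\end{enumerate}
Fix $m$ and consider the levels $J_m\le j<J_{m+1}$. For each type we bound the
total contribution by a random variable which does not depend on the family.

There are at most $2\delta_j^{-1}\sum_k|\Delta A^j_k|$ intervals of level $j$
and type (a). By \eqref{eq:A} and \eqref{eq:lambda}, the resulting bound has
expectation at most
\[
10K\sum_{J_m\le j<J_{m+1}}w(\delta_j)r_j^2\le40Ks_{J_m}^2\hp(\delta_{J_m}).
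\]
For type (b), Lemma~\ref{lem:fast} and \eqref{eq:energy} give a bound with
expectation at most
\[
CK\sum_{J_m\le j<J_{m+1}}\frac{w(\delta_j)s_j^2}{(j-J_m+2)^2}
\le CKs_{J_m}^2\hp(\delta_{J_m}).
\]
By Step 2, an interval of type (c) contributes at most
\[
4\lambda_jw(\delta_j)(\Gamma^m_v-\Gamma^m_u)
\le512\,\hp(\delta_{J_m})(\Gamma^m_v-\Gamma^m_u).
\]
The intervals are disjoint, so all levels of the group together contribute at
most $512\,\hp(\delta_{J_m})\Gamma^m_n$. By \eqref{eq:clock}, this has
expectation at most $CKs_{J_m}^2\hp(\delta_{J_m})$. Summing over $m$ proves
\eqref{eq:goal}.
\end{proof}

\subsection{Projections and semicontinuity in expectation}

A change of measure removes the boundedness assumption for projections.

\begin{Lem}\label{lem:bayes}
Assume $\I(\varphi,\psi)<\infty$. Let $Z$ be measurable with $|Z|\le R$, where
$R\ge1$ is integrable. Suppose that there is $K\ge1$ with
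\begin{equation}\label{eq:TV}
\E\Big[\sum_{i=1}^n(Z_{T_i}-Z_{S_i}-R\delta)^+\Big]
\le K\frac{\delta}{\varphi(\delta)}
\end{equation}
for all $\delta\in(0,1]$, all $n$ and all $S_1\le T_1\le\dots\le T_n$ in
$\stm_1$. Then $V_\psi(\pr Z)<\infty$ almost surely.
\end{Lem}

\begin{proof}
The measure $d\mathbb Q=(R/\E[R])\,d\PP$ is equivalent to $\PP$. By Bayes'
formula, $X':=\pr Z/\pr R$ and $X'':=1/\pr R$ are the $\Lambda$-projections
under $\mathbb Q$ of $Z/R$ and $1/R$. Both are bounded by $1$. The event
$\{S_i<T_i\}$ belongs to $\F^\Lambda_{S_i}$ and to $\F^\Lambda_{T_i}$, so the
projections can be dropped in the expectation which defines $U_\delta$. Under
$\mathbb Q$, we thus have $U_\delta(X'')=0$ and, by \eqref{eq:TV},
$U_\delta(X')\le K\delta/\varphi(\delta)$.

Proposition~\ref{pro:key} and Lemma~\ref{lem:series} show that, almost surely,
$V_\psi(aX')$ and $V_\psi(aX'')$ are finite for all $a\in\mathbb N$. By
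\eqref{eq:max}, $H:=\sup_{t\le1}\pr R_t$ is almost surely finite. Since
$\pr Z=X'/X''$ and $H\ge1$,
\[
|\pr Z_t-\pr Z_s|\le H^2\big(|X'_t-X'_s|+|X''_t-X''_s|\big).
\]
Hence $V_\psi(\pr Z)\le V_\psi(2H^2X')+V_\psi(2H^2X'')<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Part (i):} As $\varphi(x)/x$ is non-decreasing, we have
$(u-\delta)^+\le\varphi(|u|)\,\delta/\varphi(\delta)$ for all real $u$. Applied
to the increments of $Z/R$, this gives \eqref{eq:TV} with $K=\E[R]$.

\emph{Part (ii):} Choose $a\ge1$ with $|X|\le a$. The process $X':=X/a$ also
satisfies \eqref{eq:usc}. Fix $\delta\in(0,1]$ and put $h:=\varphi(\delta)$.
For $S\le T$ in $\stm_1$ let $T^k:=(S\vee kh)\wedge T$, $k\ge0$. By
\eqref{eq:usc},
\[
\E[X'_{T^{k+1}}-X'_{T^k}]\le\delta\,\PP(T^k<T^{k+1}).
\]
The number of $k$ with $T^k<T^{k+1}$ is
$\one_{\{S<T\}}+\#(h\mathbb Z\cap(S,T))$. Therefore
\[
\E\big[(X'_T-X'_S-\delta)\one_{\{S<T\}}\big]
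\le\delta\,\E\big[\#(h\mathbb Z\cap(S,T))\big].
\]
Summing over disjoint intervals gives $U_\delta(X')\le\delta/h$. Now apply
Proposition~\ref{pro:key} and Lemma~\ref{lem:series}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:BM}(i)]
Put $R:=1+\sup_t|Z_t|$. Consider the successive times at which $Z$ has moved by
$\delta/2$, and let $N$ be their number in $(0,1]$. Optional sampling in the
filtration of $Z$ gives $(\delta/2)^2\E[N]\le1$. The step process which starts
at $0$ and is reset to $Z$ at these times stays within $\delta/2$ of $Z$, and
its total variation is $N\delta/2$. So the left side of \eqref{eq:TV} is at
most $\E[N]\delta/2\le2/\delta$, and Lemma~\ref{lem:bayes} applies.
\end{proof}

\section{Projections with infinite variation}\label{sec:lower}

In this section $(B_t)_{t\ge0}$ is an $\F$-Brownian motion. The assertions on
continuity and on independence of $\Lambda$ are covered by a standard
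observation.

\begin{Lem}\label{lem:cont}
Let $Z$ be a continuous $\sigma(B)$-measurable process with $Z_0=0$ and
$\E[\sup_t|Z_t|]<\infty$. Then the optional projection of $Z$ is continuous and
equals $\pr Z$.
\end{Lem}

\begin{proof}
By martingale representation, $\E[H\mid\F_t]$ has a continuous version for each
integrable $\sigma(B)$-measurable $H$. So the piecewise linear interpolation
$Z^n$ of $Z$ on the grid $n^{-1}\mathbb Z$ has a continuous optional
projection. We have $\E[\sup_t|Z^n_t-Z_t|]\to0$. By \eqref{eq:max} for the
optional $\sigma$-field, these projections converge to that of $Z$, uniformly
in probability. The limit is continuous and starts at $0$, so it is predictable
and hence $\Lambda$-measurable. By the tower property it equals $\pr Z$.
\end{proof}

\subsection{The variation created in one pause}

While $Z$ is constant, its projection is a martingale. The next lemma bounds
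the variation of such a piece from below and explains the function $\hp$.

\begin{Lem}\label{lem:pause}
There is an absolute constant $c_*\in(0,1)$ with the following property. Let
$W$ be a standard Brownian motion. Let $\beta$ be one of the processes
$\beta_u=W_u$ or $\beta_u=\E[\sgn W_1\mid W_v,\,v\le u]$, $u\in[0,1]$. Then
\[
\PP\big(V_\psi(b\beta)\ge b^2\,\hp(c_*b)\big)\ge c_*\qquad\text{for all }b>0.
\]
\end{Lem}

\begin{proof}
Let $\tau$ be the exit time of $W$ from $(-1,1)$, and put
$c_0:=\PP(\tau>1)/2$. The second process is a continuous martingale which
starts at $0$ and first reaches $\{-1,1\}$ at time $1$. By the
Dambis--Dubins--Schwarz theorem, it is a continuous time change of a Brownian
motion run until it leaves $(-1,1)$. In both cases, $V_\psi(b\beta)$ therefore
stochastically dominates $V:=V_\psi(bW)\one_{\{\tau>1\}}$.

By Theorem~\ref{thm:LL} and scaling, there is an integer $n_0\ge3$ such that
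the following holds for each $n\ge n_0$ with probability at least $1-c_0$: some
partition of $[0,1]$ into at most $n$ intervals has squared increments of $W$
summing to at least $1+\log\log n$. The increments smaller than $n^{-1/2}$
contribute at most $1$ to this sum. Since $w$ is non-decreasing,
\[
\PP\big(V\ge b^2\,w(b/\sqrt n)\log\log n\big)\ge c_0,\qquad n\ge n_0.
\]
Put $c_*:=\min(c_0,n_0^{-1/2},e^{-e}/2)$. For $0<y\le c_*b$, the integer
$n=\lfloor(b/y)^2\rfloor$ satisfies $n\ge n_0$, $b/\sqrt n\ge y$ and
$n\ge b/(2y)\ge e^ec_*b/y$. Hence
$\PP(V\ge b^2w(y)\ell(c_*b/y))\ge c_*$. It remains to let $y$ run through a
sequence along which these thresholds increase to their supremum.
\end{proof}

\subsection{Inserting pauses}\label{ssec:pauses}

Let $N_1<N_2<\dots$ be powers of two, to be chosen later. The points
\[
x_{m,k}:=\frac{2k-1}{2N_m},\qquad m\ge1,\ 1\le k\le N_m,
\]
are distinct. For a power of two $n\le N_m$, direct summation gives
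\begin{equation}\label{eq:average}
\frac1{N_m}\sum_{k=1}^{N_m}\dist(nx_{m,k},\mathbb Z)=
\begin{cases}1/4,&n<N_m,\\ 1/2,&n=N_m.\end{cases}
\end{equation}
At $x_{m,k}$ we insert a pause of length $l_m:=2^{-m-1}/N_m$. The lengths of
all pauses add up to $1/2$. Formally, for $x,t\in[0,1]$ let
\[
\Theta(x):=\frac x2+\sum_{(m,k):\,x_{m,k}<x}l_m,\qquad
\kappa(t):=\sup\{x\in[0,1]:\Theta(x)\le t\}.
\]
The function $\kappa$ is non-decreasing and $2$-Lipschitz, with $\kappa(0)=0$.
It equals $x_{m,k}$ on the \emph{pause} $P_{m,k}:=[t_{m,k},t_{m,k}+l_m]$, where
$t_{m,k}:=\Theta(x_{m,k})$. The pauses are disjoint and ordered like the points
$x_{m,k}$. Thus
\[
W^{m,k}_u:=l_m^{-1/2}\big(B_{t_{m,k}+ul_m}-B_{t_{m,k}}\big),\qquad u\in[0,1],
\]
are independent standard Brownian motions. Let $\beta^{m,k}$ be obtained from
$W^{m,k}$ by one of the two rules of Lemma~\ref{lem:pause}.

\begin{Lem}\label{lem:criterion}
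Let $X$ be a continuous process with
\begin{equation}\label{eq:onpause}
X_{t_{m,k}+ul_m}=X_{t_{m,k}}+\alpha_{m,k}\,\beta^{m,k}_u,\qquad u\in[0,1],
\end{equation}
for all $m,k$, where $\alpha_{m,k}$ is a measurable function of
$W^{m,1},\dots,W^{m,k-1}$. Suppose that there are constants $\theta>0$ and
$b_m>0$ such that
\[
\frac1{N_m}\sum_{k=1}^{N_m}\PP(\alpha_{m,k}\ge b_m)\ge\theta\ \text{ for all }m,
\qquad\sum_{m\ge1}N_mb_m^2\,\hp(c_*b_m)=\infty.
\]
Then $V_\psi(X)=\infty$ almost surely.
\end{Lem}

\begin{proof}
Let $G_m\in[0,1]$ be the proportion of indices $k$ for which both
$\alpha_{m,k}\ge b_m$ and $V_\psi(b_m\beta^{m,k})\ge b_m^2\hp(c_*b_m)$. These
two events are independent, so $\E[G_m]\ge c_*\theta$ by Lemma~\ref{lem:pause}.
The variables $G_m$ are independent, as they involve different Brownian
motions.

Put $v_m:=1\wedge\big(N_mb_m^2\hp(c_*b_m)\big)$. Then $\sum_mv_m=\infty$, both
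when $\hp$ is finite and when $\hp\equiv\infty$. As the pauses are disjoint,
$V_\psi(X)\ge\sum_mv_mG_m$. A series of independent $[0,1]$-valued variables
with infinite expectation diverges almost surely.
\end{proof}

\subsection{An example with a deterministic modulus of continuity}

We use a series of tent functions with bounded coefficients. Its modulus of
continuity is controlled for every choice of coefficients, as in Ciesielski
\cite{Cie60}. Each coefficient will be a majority vote of signs revealed in the
pauses. Every new sign then moves the conditional expectations of many
coefficients in the same direction.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: Choice of scales.} If $\hp$ is finite, then $\Sigma(1)=\infty$
forces all $J_m$ to be finite. If $\hp\equiv\infty$, we redefine $J_m:=m$ for
this proof. For $m\ge1$, call the set of levels $j$ with $J_{m-1}<j\le J_m$ the
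$m$-th \emph{block}, and put $\rho_m:=s_{J_m}-s_{J_{m-1}}$. In both cases
\begin{equation}\label{eq:diverge}
\sum_{m\ge1}\rho_m^2\,\hp(a\delta_{J_m})=\infty\qquad\text{for every }a>0.
\end{equation}
In the first case this follows from $\rho_m\ge s_{J_m}/2$ and
Lemma~\ref{lem:series}.

Let $n_j$ be the power of two with $n_j\le1/\varphi(\delta_j)<2n_j$, so that
\begin{equation}\label{eq:nj}
r_j/\sqrt2\le\delta_j\sqrt{n_j}\le r_j.
\end{equation}
Since $\varphi(\delta_{j+1})\le\varphi(\delta_j)/2$, the sequence $(n_j)$ is
strictly increasing. We insert pauses with $N_m:=n_{J_m}$. We put
$\xi_{m,k}:=\sgn W^{m,k}_1$ and use the second rule for $\beta^{m,k}$.

\emph{Step 2: Construction of $Z$.} The \emph{cells} of level $j$ are the
intervals $[(i-1)/n_j,i/n_j)$, $1\le i\le n_j$. Let $I_j(x)$ be the one
containing $x$. For a cell $I$ whose level is in block $m$, set
\[
\epsilon_I:=\sgn\sum_{k:\,x_{m,k}\in I}\xi_{m,k},\qquad\text{with }\sgn0:=0.
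\]
Define $F(1):=0$ and
\[
F(x):=\sum_{j\ge1}\delta_j\,\epsilon_{I_j(x)}\dist(n_jx,\mathbb Z),
\qquad x\in[0,1).
\]
The $j$-th term is bounded by $\delta_j/2$ and has Lipschitz constant at most
$\delta_jn_j$. For $s\ne t$ write $|t-s|=\varphi(z)$ with $z\in(0,1]$. By
Assumption~\ref{ass}(i),
\begin{align*}
|F(\kappa(t))-F(\kappa(s))|
&\le\sum_j\delta_j\min\Big(1,\frac{2\varphi(z)}{\varphi(\delta_j)}\Big)\\
&\le2z\sum_{j:\,\delta_j\ge z}\Big(\frac z{\delta_j}\Big)^{q-1}+2z\le C_qz,
\end{align*}
where $C_q:=2+2/(1-2^{1-q})$. So $Z_t:=F(\kappa(t))/C_q$ satisfies $Z_0=0$ and
\eqref{eq:holder}. By Lemma~\ref{lem:cont}, $X:=\pr Z$ is continuous and does
not depend on $\Lambda$.

\emph{Step 3: The projection during a pause.} Let $I$ be a cell of level $j$ in
block $m$. It contains $\nu:=N_m/n_j$ of the points $x_{m,k}$. The variable
$\epsilon_I$ is centred, and its expansion into martingale differences is
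\[
\epsilon_I=\sum_{k:\,x_{m,k}\in I}e_{I,k}\,\xi_{m,k},
\]
with $e_{I,k}$ a function of $\xi_{m,1},\dots,\xi_{m,k-1}$. Let $Y$ be a sum of
$\nu$ independent signs. H\"older's inequality gives
$\E|Y|\ge\E[Y^2]^{3/2}/\E[Y^4]^{1/2}\ge\sqrt{\nu/3}$. By orthogonality and
symmetry,
\begin{equation}\label{eq:influence}
\sum_k\E[e_{I,k}^2]\le1,\qquad
\E[e_{I,k}]=\E[\epsilon_I\xi_{m,k}]=\frac{\E|Y|}\nu\ge\sqrt{\frac{n_j}{3N_m}}.
\end{equation}
During a pause $P_{m,k}$ with $x_{m,k}\in I$, the martingale
$\E[\epsilon_I\mid\F_t]$ changes by $e_{I,k}\beta^{m,k}$. During all other
pauses, including those with a different first index, it is constant. Since
$Z=F(x_{m,k})/C_q$ on $P_{m,k}$, we obtain \eqref{eq:onpause} with
\[
C_q\,\alpha_{m,k}=\sum_{J_{m-1}<j\le J_m}
\delta_j\dist(n_jx_{m,k},\mathbb Z)\,e_{I_j(x_{m,k}),k}.
\]

\emph{Step 4: Size of the coefficients.} Put
$\tilde\alpha_{m,k}:=C_q\alpha_{m,k}\sqrt{N_m}/\rho_m$. From
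\eqref{eq:average}, \eqref{eq:nj} and \eqref{eq:influence} we get
\[
\frac1{N_m}\sum_k\E[\tilde\alpha_{m,k}]
\ge\frac1{\rho_m}\sum_{J_{m-1}<j\le J_m}\frac{\delta_j\sqrt{n_j}}{4\sqrt3}
\ge\frac1{4\sqrt6}\ge\frac1{10}.
\]
There are $n_j$ cells of level $j$, so Minkowski's inequality gives
\[
\Big(\frac1{N_m}\sum_k\E[\tilde\alpha_{m,k}^2]\Big)^{1/2}
\le\frac1{\rho_m}\sum_{J_{m-1}<j\le J_m}\frac{\delta_j\sqrt{n_j}}2\le\frac12.
\]
Let $\theta_m:=N_m^{-1}\sum_k\PP(\tilde\alpha_{m,k}\ge1/20)$. The
Cauchy--Schwarz inequality yields
$\frac1{10}\le\frac1{20}+\frac12\sqrt{\theta_m}$, that is, $\theta_m\ge1/100$.
So the first condition of Lemma~\ref{lem:criterion} holds with
\[
b_m:=\frac{\rho_m}{20C_q\sqrt{N_m}}\ge\frac{\delta_{J_m}}{20C_q},
\]
where we used $\rho_m\ge r_{J_m}$ and \eqref{eq:nj}. Since
$N_mb_m^2=\rho_m^2/(20C_q)^2$, the second condition follows from
\eqref{eq:diverge}. Hence $V_\psi(X)=\infty$ almost surely.
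\end{proof}

\subsection{An example which is a Brownian motion}

To make $Z$ a Brownian motion we need independent Gaussian coefficients. We
therefore replace the majority votes by the dyadic shift of Petermichl
\cite{Pet00}. The mechanism is related to the logarithmic growth of triangular
truncation, as in Kwapie\'n and Pe\l czy\'nski \cite{KP70}.

\begin{proof}[Proof of Theorem~\ref{thm:BM}(ii)]
Here $J_m=2^m-1$. The block $J_{m-1}<j\le J_m$ has $\rho_m=2^{m-1}$ elements,
and \eqref{eq:diverge} holds by Lemma~\ref{lem:series}. We insert pauses with
$N_m:=2^{J_m+2}$ and take $\beta^{m,k}=W^{m,k}$.

For a dyadic interval $I\subset[0,1)$ with left and right halves $I_-$ and
$I_+$, put
\[
h_I:=|I|^{-1/2}(\one_{I_-}-\one_{I_+}),\qquad g_I:=(h_{I_-}-h_{I_+})/\sqrt2.
\]
Each of these two families is orthonormal in $L^2[0,1]$. If $|I|=2^{-j}$, then
integration gives
\begin{equation}\label{eq:shift}
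h_I(x)\int_0^xg_I(y)\,dy=\tfrac12\dist(2^{j+1}x,\mathbb Z)\,\one_I(x).
\end{equation}
For $|I|=2^{-j}$ with $j$ in block $m$, set
\[
\gamma_I:=N_m^{-1/2}\sum_{k=1}^{N_m}h_I(x_{m,k})\,W^{m,k}_1.
\]
These functions $h_I$ are constant on dyadic intervals of length $1/N_m$, so
the vectors $(N_m^{-1/2}h_I(x_{m,k}))_k$ are orthonormal. Hence the variables
$\gamma_I$, $|I|\le1/2$, are independent and standard normal.

Complete $(g_I)_{|I|\le1/2}$ to an orthonormal basis of $L^2[0,1]$ by functions
$f_1,f_2,\dots$. From the increments of $B$ after time $1$, construct mutually
independent standard normal variables $\gamma'_1,\gamma'_2,\dots$ and a
Brownian motion $(B'_t)_{t\in[0,1]}$. All of these are independent of $\F_1$.
The series
\[
F(x):=\sum_{|I|\le1/2}\gamma_I\int_0^xg_I(y)\,dy
+\sum_i\gamma'_i\int_0^xf_i(y)\,dy
\]
converges in $L^2$ and has covariance $x\wedge x'$ by Parseval's identity. We
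take its continuous version, which is a Brownian motion independent of $B'$.
The functions $\kappa(t)/2$ and $t-\kappa(t)/2$ are continuous and
non-decreasing, and their sum is $t$. Therefore
\[
Z_t:=F(\kappa(t))/\sqrt2+B'_{t-\kappa(t)/2},\qquad t\in[0,1],
\]
is a standard Brownian motion. By Lemma~\ref{lem:cont}, $X:=\pr Z$ is
continuous and does not depend on $\Lambda$.

For $t\in P_{m,k}$ we have $X_t=\E[F(x_{m,k})\mid\F_t]/\sqrt2$. The variable
$F(x_{m,k})$ is an $L^2$-convergent linear combination of the independent
variables $W^{m',k'}_1$ and $\gamma'_i$. Among these, only $W^{m,k}_1$ has a
conditional expectation which changes during $P_{m,k}$. Reading off its
coefficient from \eqref{eq:shift}, we obtain \eqref{eq:onpause} with the
deterministic numbers
\[
\alpha_{m,k}=\frac1{2\sqrt{2N_m}}\sum_{J_{m-1}<j\le J_m}
\dist(2^{j+1}x_{m,k},\mathbb Z).
\]
The sum is at most $\rho_m/2$, and by \eqref{eq:average} its average over $k$
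is $\rho_m/4$. So it is at least $\rho_m/8$ for at least a third of the indices
$k$. The first condition of Lemma~\ref{lem:criterion} thus holds with
$\theta=1/3$ and
\[
b_m:=\frac{\rho_m}{16\sqrt{2N_m}}\ge\frac{\delta_{J_m}}{64}.
\]
Since $N_mb_m^2=\rho_m^2/512$, the second condition follows from
\eqref{eq:diverge}. Hence $V_\psi(X)=\infty$ almost surely.
\end{proof}

\end{document}
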